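# Unbiased One-Bit Noise Shaping and a $\sqrt2$ Threshold, with Applications to Random Fourier Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Fourier features (RFFs) can be quantized by stochastic rounding, which is unbiased, or by noise shaping, whose error nearly vanishes after condensation. We ask when a single bitstream can have both properties. We construct stable, causal, one-bit Sigma-Delta quantizers of every order $r$ that are exactly unbiased and have subgaussian errors. Their states obey the bound $(Cr)^r$ that underlies exponential accuracy. For one-bit distributed noise shaping we prove that a stable unbiased quantizer exists if and only if $\beta<\sqrt2$, although stable deterministic ones exist for all $\beta<2$. We also find the exact threshold for multi-bit alphabets when the input bound is a quantization level. As an application, the same bits give an unbiased kernel estimate at the rate $m^{-1/2}$ and, after condensation, a spectral approximation of the kernel matrix.

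## 1. Introduction

Kernel machines on large datasets are often trained on explicit random features. Let $k$ be a continuous, real, shift-invariant kernel on $\mathbb R^d$ with $k(0,0)=1$ and spectral measure $\Lambda$. The RFFs of Rahimi and Recht [16] are
$$z(x)=\cos(\Omega^\top x+\xi)\in[-1,1]^m,$$
where the columns of $\Omega$ are drawn from $\Lambda$ and the entries of $\xi$ uniformly from $[0,2\pi)$, all independently. They satisfy
$$\mathbb E\,z(x)z(x')^\top=\tfrac12k(x,x')I_m. \tag{1}$$

To save memory, one replaces each feature by a few bits. Stochastic rounding makes the error average to zero in every coordinate. Noise shaping moves the error to where a condensation matrix almost annihilates it. The first method wants the bits to be random, while the second must spend them on cancelling earlier errors. This paper determines when the two demands are compatible.

### 1.1. Related Work

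Throughout, the alphabet is
$$\mathcal A=\{\pm\delta,\pm3\delta,\dots,\pm1\},\qquad \delta=\frac1{2K-1},$$
so $K=1$ is the one-bit case. We write $Q_{\rm MSQ}$ for rounding to a nearest level.

Nearest-level rounding distorts the kernel [11, 17]. Stochastic rounding (StocQ) chooses between the two neighbouring levels so as to preserve the mean, and its unbiasedness drives the spectral guarantees in [20]. Zhang, Kannan, Cloninger and Saab [19] applied $\Sigma\Delta$ quantization [4, 5, 9] and distributed noise shaping [3] to RFFs. They observed that a uniformly random initial state makes the *first-order* $\Sigma\Delta$ scheme unbiased [19, Lemma E.1], and their spectral analysis is confined to that scheme. In survey statistics the same device is Madow's systematic sampling [14]. Our question is which of their other quantizers have unbiased counterparts.

The classical approach is to dither [8], or round stochastically, inside the feedback loop. For a feedback filter $F$, the usual condition preventing overload is
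$$2\delta\|F\|_1+\|y\|_\infty\le1. \tag{2}$$
All filters in question have $\|F\|_1\ge1$, so (2) never holds with one bit. Lipshitz and Vanderkooy [13] argued from such overload that single-stage one-bit converters cannot be freed of distortion and limit cycles. Positive results are available for multistage modulators with multi-level output [15].

Dependent rounding methods [2, 6] preserve means and approximately preserve linear constraints. Their error guarantees are at least of the size of the largest coefficient in a constraint, whereas we need errors that are polynomially or exponentially smaller. Work on $\beta$-expansions has studied digit frequencies [12] and random bit generation [10], rather than a prescribed mean for every digit. We know of no earlier stable and exactly unbiased one-bit scheme for $r\ge2$ or for any $\beta>1$.

### 1.2. Methods and Contributions

Algorithm 1 runs the randomized first-order scheme on short blocks, with a fresh initial state in each. It feeds back only delayed *averages* of the errors, which are small enough to avoid overload. Here $S$ is the delay $(Se)_n=e_{n-1}$, sequences vanish for $n\le0$, and $F$ is Güntürk's filter from Proposition 2.3.

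> **Algorithm 1: Unbiased $\Sigma\Delta$ quantization of order $r$**
>
> **Input:** a sequence $y$ with $\|y\|_\infty\le\mu<1$.
>
> Set $W=\lceil 8\delta/(1-\mu)\rceil$ and $\Pi=\frac1W\sum_{j=W}^{2W-1}S^j$. For $n=1,2,\dots$:
> 1. If $W$ divides $n-1$, draw a new $w$ uniformly from $[-\delta,\delta]$.
> 2. $x_n\leftarrow y_n+(F(\Pi)e)_n$.
> 3. $q_n\leftarrow Q_{\rm MSQ}(x_n+w)$.
> 4. $e_n\leftarrow x_n-q_n$ and $w\leftarrow w+e_n$.

Our contributions are as follows.

- Theorem 3.1 shows that Algorithm 1 is stable and unbiased for every order, every bit depth and every $\mu<1$.
- Theorem 3.2, the main result, identifies $\sqrt2$ as the exact threshold for unbiased one-bit distributed noise shaping. Theorem 3.3 gives the multi-bit threshold.
- Theorems 3.4 and 3.5 give pointwise and spectral guarantees for the resulting kernel estimates.

## 2. Noise Shaping Quantization Preliminaries

A *randomized quantizer with range* $\mu\in(0,1]$ maps an input $y\in[-\mu,\mu]^{\mathbb N}$ and an independent random seed measurably to $q\in\mathcal A^{\mathbb N}$. The decoder does not know the seed. The state $u$ is defined by
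$$Hu=y-q,\qquad u_n=0\ \text{ for } n\le0.$$
For $\Sigma\Delta$ quantization of order $r$ we have $H=D^r$ with $D=I-S$. For a *$\beta$-quantizer*, where $\beta>1$, we have $H=I-\beta S$, that is,
$$u_n=\beta u_{n-1}+y_n-q_n. \tag{3}$$

**Definition 2.1.** The quantizer is

- *stable* if there is a $C$ such that $\|u\|_\infty\le C$ almost surely, for every input;
- *causal* if $q_n$ depends only on $y_1,\dots,y_n$ and the seed;
- *unbiased* if $\mathbb Eq=y$ for every input, or equivalently $\mathbb Eu=0$;
- *strongly unbiased with lag $T$* if $\mathbb E[u_n\mid q_1,\dots,q_{n-T}]=0$ for every input and every $n$. For $n\le T$ the conditioning is empty.

Strong unbiasedness makes distant errors uncorrelated, so it excludes persistent tones. The randomized one-bit scheme of [19] is unbiased but not strongly so: on the zero input it emits $\pm(1,-1,1,-1,\dots)$.

Let $m=\lambda p$. A $\Sigma\Delta$ quantizer is run on all $m$ coordinates. In distributed noise shaping, a $\beta$-quantizer is run independently on each of the $p$ blocks of length $\lambda$. In both cases we also write $H$ for the resulting $m\times m$ matrix.

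**Definition 2.2** (Condensation [3, 19]). For a row vector $v\in\mathbb R^\lambda$, let
$$\widetilde V=\frac{\sqrt2}{\sqrt p\,\|v\|_2}\,I_p\otimes v.$$
For $\Sigma\Delta$, take $\lambda=r\tilde\lambda-r+1$ and let $v$ list the coefficients of $(1+\zeta+\dots+\zeta^{\tilde\lambda-1})^r$. For distributed noise shaping, take $v=(\beta^{-1},\dots,\beta^{-\lambda})$.

A random initial state is of no use in (3). Indeed,
$$\sum_{n\le\lambda}\beta^{-n}(y_n-q_n)=\beta^{-\lambda}u_\lambda-u_0,$$
so $u_0$ would survive condensation undamped.

We use the following known filters. The $\ell^1$ norm of a polynomial is that of its coefficients.

**Proposition 2.3** (Güntürk [9]; see also [5]). *Let $n_j=6(j-1)^2+1$ and*
$$F(\zeta)=\sum_{j=1}^r\Big(\prod_{i\le r,\ i\ne j}\frac{n_i}{n_i-n_j}\Big)\zeta^{n_j}.$$
*Then $\|F\|_1\le\cosh(\pi/\sqrt6)<2$. Moreover $1-F(\zeta)=(1-\zeta)^rG(\zeta)$ for a polynomial $G$ with $\|G\|_1=n_1\cdots n_r/r!\le6^rr!$.*

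## 3. Main Results and Space Complexity

### 3.1. Unbiased quantizers

Theorem 3.1 is proved in Appendix A, and Theorems 3.2 and 3.3 in Appendix B.

**Theorem 3.1.** *For all $K,r\ge1$ and $\mu\in(0,1)$, Algorithm 1 is a causal $\Sigma\Delta$ quantizer of order $r$. It is strongly unbiased with lag $12Wr^2$, and*
$$\|u\|_\infty\le2\delta\,(9W)^r\,r!.$$

This has the same form $(Cr)^r$ as the deterministic bounds in [5, 9], from which exponential accuracy for bandlimited functions is derived. Thus a one-bit alphabet does not force distortion of the mean, or idle tones. The variance of a single unbiased bit is necessarily $1-y_n^2$, so that dependence on the input remains.

The deterministic one-bit $\beta$-quantizer is stable whenever $\beta+\mu\le2$ [3]. Here unbiasedness has a price.

**Theorem 3.2.** *Let $K=1$ and $\beta>1$. The following are equivalent.*

1. *$\beta<\sqrt2$.*
2. *For some range $\mu>0$ there is a stable unbiased $\beta$-quantizer, causal or not.*
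3. *For some range $\mu>0$ there is a stable, causal, strongly unbiased $\beta$-quantizer.*

*Any range as in statement 2 satisfies $\beta^2+\mu\le2$.*

Stability in (3) means that $q$ is a $\beta$-expansion of $\sum_n\beta^{-n}y_n$. So for $\beta<\sqrt2$, every uniformly small real digit sequence is an average of $\pm1$ sequences representing the same number. There are no arithmetic exceptions, such as Pisot bases.

**Theorem 3.3.** *Let $K\ge2$ and $\mu\in\mathcal A\cap(0,1)$, and put*
$$\beta^*=1+\frac{1-\mu}{2\delta}.$$
*A stable unbiased $\beta$-quantizer with range $\mu$ exists if and only if $\beta\le\beta^*$. It can be chosen causal with $\|u\|_\infty\le2\delta$. For $\beta<\beta^*$ the same quantizer is strongly unbiased with lag $\lceil1/(\beta^*-\beta)\rceil$.*

For comparison, (2) reaches only $\beta\le\beta^*-1$, while the deterministic condition [19, Proposition A.2] is $\beta\le1+(1-\mu)/\delta$. Taking $\mu=1-2\delta$ shows that two bits suffice for every $\beta\in(1,2)$.

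### 3.2. Approximation error bounds

Let $Q$ be one of the strongly unbiased quantizers above, with state bound $C$ and lag $T$, and put $\sigma^2=TC^2$. Given data $x_1,\dots,x_N$, let
$$\hat z_i=\mu^{-1}Q(\mu z(x_i)),$$
with an independent seed for each $i$. The next two theorems are proved in Appendix C.

**Theorem 3.4.** *Let $i\ne j$. For every fixed $m\times m$ matrix $B$ of trace $2$, including $\frac2mI$ and $\widetilde V^\top\widetilde V$, we have $\mathbb E\,\hat z_i^\top B\hat z_j=k(x_i,x_j)$. Moreover, for $t>0$,*
$$\mathrm P\Big(\Big|\tfrac2m\langle\hat z_i,\hat z_j\rangle-k(x_i,x_j)\Big|\ge t\Big)\le2\exp\Big(-\frac{mt^2}{8+16\sigma^2\|H\|^2\mu^{-4}}\Big).$$

So the uncondensed bits attain the $m^{-1/2}$ rate of StocQ.

For the condensed bits, let $\mathbf K$ be the kernel matrix. Let $Y$ and $\widehat Y$ have rows $\widetilde Vz(x_i)$ and $\widetilde V\hat z_i$, respectively. Put
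$$\psi=\frac{2\sigma^2}{\mu^2}\cdot\begin{cases}(2r)^{2r}\lambda^{1-2r}&\text{for }\Sigma\Delta,\\ \beta^{2-2\lambda}&\text{for distributed noise shaping.}\end{cases}$$

**Theorem 3.5.** *Let $\eta>0$ and $\Delta\in[0,1]$. Fix $\Omega,\xi$ for which*
$$(1-\Delta)(\mathbf K+\eta I)\preccurlyeq YY^\top+\eta I\preccurlyeq(1+\Delta)(\mathbf K+\eta I).$$
*With probability at least $1-2e^{-N}$ over the seeds,*
$$(1-\Delta_1)(\mathbf K+\eta I)\preccurlyeq\widehat Y\widehat Y^\top+\eta I\preccurlyeq(1+\Delta_2)(\mathbf K+\eta I),$$
*where*
$$\Delta_1=\Delta+20\sqrt{\frac{\psi N}{p\eta}},\qquad\Delta_2=\Delta_1+\frac{26\psi}\eta\Big(1+\frac Np\Big).$$

Bounds of this type control the risk of kernel ridge regression [1, 20]. The columns of $Y$ are independent and have squared norm at most $2N\lambda/p$. By the matrix Bernstein inequality [18], the hypothesis therefore holds with high probability once $p\gtrsim\lambda N\log N/(\eta\Delta^2)$. In that regime $\Delta_1,\Delta_2=O(\Delta)$ as soon as $\psi\le\min(1,\eta\Delta)$, a condition that does not involve $N$.

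The quantity corresponding to $\psi$ in [19, Theorem 3.3] has order $\lambda^{-1}$. Here it has order $\lambda^{1-2r}$ or $\beta^{-2\lambda}$.

### 3.3. Space complexity

The seeds need not be stored, so the bit counts are those of [19]. A condensed $\Sigma\Delta$ sample takes $O(p(\log 2K+r\log\lambda))$ bits, and a distributed noise-shaping sample takes at most $m\log_2(2K)$. Table 1 compares the one-bit methods. For $\beta$-quantizers, unbiasedness exactly halves the supremum of the attainable exponents $\log\beta$.

**Table 1.** One-bit quantizers. "Subgaussian" means centered, with a constant independent of $m$.

| Method | Unbiased | Subgaussian error | $\lVert\widetilde V(\hat z-z)\rVert_2$ |
|---|---|---|---|
| StocQ | yes | yes | order $1$ |
| Deterministic $\Sigma\Delta$ | no | no | $O(\lambda^{1/2-r})$ |
| Deterministic, $\beta<2$ | no | no | $O(\beta^{-\lambda})$ |
| First order, random start | yes | no | $O(\lambda^{-1/2})$ |
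| Theorem 3.1 | yes | yes | $O(\lambda^{1/2-r})$ |
| Theorem 3.2, $\beta<\sqrt2$ | yes | yes | $O(\beta^{-\lambda})$ |

## 4. Conclusion

One-bit $\Sigma\Delta$ quantization can be made unbiased at every order, and one-bit distributed noise shaping can be made unbiased exactly when $\beta<\sqrt2$. The schemes of Theorems 3.1 and 3.3 are short and explicit. The scheme of Theorem 3.2 has a very small range and a large lag, and we make no claim about its practical performance. We have not determined the largest one-bit range for a given $\beta$, nor the multi-bit threshold when $\mu$ lies between two levels.

## References

[1] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. *ICML*, 2017.

[2] N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.

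[3] E. Chou and C. S. Güntürk. Distributed noise-shaping quantization: I. Beta duals of finite frames and near-optimal quantization of random measurements. *Constr. Approx.* 44, 2016.

[4] I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. *Ann. of Math.* 158, 2003.

[5] P. Deift, C. S. Güntürk, and F. Krahmer. An optimal family of exponentially accurate one-bit sigma-delta quantization schemes. *Comm. Pure Appl. Math.* 64, 2011.

[6] J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika* 91, 2004.

[7] P. Erdős, I. Joó, and V. Komornik. On the sequence of numbers of the form $\varepsilon_0+\varepsilon_1q+\dots+\varepsilon_nq^n$, $\varepsilon_i\in\{0,1\}$. *Acta Arith.* 83, 1998.

[8] R. M. Gray and T. G. Stockham. Dithered quantizers. *IEEE Trans. Inform. Theory* 39, 1993.

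[9] C. S. Güntürk. One-bit sigma-delta quantization with exponential accuracy. *Comm. Pure Appl. Math.* 56, 2003.

[10] C. Kalle, E. Verbitskiy, and B. Zeegers. Pseudo-random number generation with $\beta$-encoders. arXiv:2303.13170.

[11] X. Li and P. Li. Quantization algorithms for random Fourier features. arXiv:2102.13079.

[12] Y.-Q. Li. Digit frequencies of beta-expansions. arXiv:1910.03292.

[13] S. P. Lipshitz and J. Vanderkooy. Why professional 1-bit sigma-delta conversion is a bad idea. *AES 109th Convention*, preprint 5188, 2000.

[14] W. G. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.* 20, 1949.

[15] S. Pamarti and I. Galton. LSB dithering in MASH delta–sigma D/A converters. *IEEE Trans. Circuits Syst. I* 54, 2007.

[16] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

[17] V. Schellekens and L. Jacques. Breaking the waves: asymmetric random periodic features for low-bitrate kernel machines. arXiv:2004.06560.

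[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] J. Zhang, H. Kannan, A. Cloninger, and R. Saab. Sigma-Delta and distributed noise-shaping quantization methods for random Fourier features. arXiv:2106.02614.

[20] J. Zhang, A. May, T. Dao, and C. Ré. Low-precision random Fourier features for memory-constrained kernel approximation. *AISTATS*, 2019.

## Appendix A. Proof of Theorem 3.1

Call the sets $\{jW+1,\dots,(j+1)W\}$ blocks. Since $F(0)=0$, the operator $F(\Pi)$ involves only delays of at least $W$. Hence the algorithm is causal, and the values $x_n$ in a block are determined by $y$ and the draws of earlier blocks.

The following is the argument of [19, Lemma E.1], applied to a single block.

**Lemma A.1.** *Condition on the earlier blocks, and suppose that $|x_n|\le1$ throughout the current block. Then each $e_n$ in this block has mean zero. The sum of the $e_n$ over any subinterval of the block has modulus at most $2\delta$.*

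*Proof.* If $|w|\le\delta$, then $|x_n+w|\le1+\delta$, so the updated $w$ again lies in $[-\delta,\delta]$. The levels are odd multiples of $\delta$, so the update is the rotation $w\mapsto w+x_n+\delta$ modulo $2\delta$. Thus $w$ remains uniform. Both claims follow because $e_n$ is the increment of $w$. ∎

*Proof of Theorem 3.1.* We first show by induction on blocks that $|x_n|\le1$. Let $n$ lie in the current block and let $n'\le n$. The average $(\Pi e)_{n'}$ runs over an interval that meets at most two blocks, both earlier than the current one. Lemma A.1 gives $|(\Pi e)_{n'}|\le4\delta/W$. Higher powers of $\Pi$ only average these values. Therefore
$$|x_n|\le\mu+\|F\|_1\frac{4\delta}W\le\mu+\frac{8\delta}W\le1.$$

Next, write $I-\Pi=D\Phi$, where
$$\Phi=\frac1W\sum_{j=W}^{2W-1}(I+S+\dots+S^{j-1})$$
has coefficients of $\ell^1$ norm $(3W-1)/2$. Then
$$y-q=(I-F(\Pi))e=(I-\Pi)^rG(\Pi)e=D^r\,\Phi^rG(\Pi)e.$$
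Hence $u=\Phi^rG(\Pi)e$, and $\|u\|_\infty\le(3W/2)^r\cdot6^rr!\cdot2\delta$.

Finally, $u_n$ is a fixed linear combination of the $e_j$ with $n-(2W-1)n_r\le j\le n$. By Lemma A.1, $\mathbb E[e_j\mid q_1,\dots,q_{j-W}]=0$. So the scheme is strongly unbiased with lag $(2W-1)n_r+W\le12Wr^2$. ∎

## Appendix B. Proofs of Theorems 3.2 and 3.3

We first prove the necessary conditions and introduce a pairing rule, which settles the multi-bit case. For one bit, we apply this rule with digits $\{0,\pm1\}$ in base $\beta^2$, on every second position. We then fill the zero positions with an auxiliary expansion whose mean vanishes. Passing from $\beta$ to $\beta^2$ by parity is a familiar device in the theory of expansions; see [7]. A last step makes the construction causal.

### B.1. Useful Lemmata

**Lemma B.1.** *Suppose a stable unbiased $\beta$-quantizer with range $\mu$ exists. If $K=1$, then $\beta^2+\mu\le2$. If $\mu\in\mathcal A\cap(0,1)$, then $\beta\le\beta^*$.*

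*Proof.* If $y_n=\mu$ for all $n>j$, then $u_n\ge\beta u_{n-1}-(1-\mu)$ for those $n$. The state grows exponentially unless
$$(\beta-1)u_j\le1-\mu. \tag{4}$$

For $K=1$, take $y=(0,-\epsilon,\mu,\mu,\dots)$. Since $\mathbb E(q_1+q_2)<0$, the event $q_1=q_2=-1$ has positive probability. On this event $u_2=\beta+1-\epsilon$.

For $\mu\in\mathcal A\cap(0,1)$, take $y=(\mu-\epsilon,\mu,\mu,\dots)$. With positive probability $q_1\le\mu-2\delta$, and then $u_1\ge2\delta-\epsilon$.

In each case, apply (4) and let $\epsilon\downarrow0$. ∎

The same inputs rule out a state bound uniform in $\lambda$, even if a different quantizer is used for each block length.

For the next lemma, scale the alphabet to $\{-\ell,-\ell+1,\dots,\ell\}$, where $\ell\ge1$. Let $\nu\in[0,\ell-1]$ be a level, let $|y_n|\le\nu$, and let $1<\gamma\le1+\ell-\nu$. For digits $d_n$ in this alphabet, write
$$x_n=\gamma h_{n-1}+y_n,\qquad h_n=x_n-d_n.$$

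An *excursion* is a randomized rule that starts at a time $j$ with $|x_j|\le\ell$ and emits one or more digits. It may stop only when the next value of $x$ lies in $[-\ell,\ell]$, so that another excursion can begin. Its *profile* is
$$\bar h_i=\mathbb E\big[h_{j+i}\,\mathbf 1\{\text{the excursion emits }d_{j+i}\}\big],\qquad i\ge0,$$
where the expectation is conditional on the history up to its start.

**Lemma B.2** (Pairing rule). *Let $\rho_0=1$ and $\rho_{i+1}=\gamma\rho_i-(\ell-\nu)$. From every $x_j\in[-\ell,\ell]$ there is a causal excursion with zero profile and $|h_n|\le1$. It emits $d_{j+i}$ only if $\rho_i>0$.*

*Proof.* Obtain $d_j$ by stochastic rounding of $x_j$. If $x_j$ is a level, then $h_j=0$ and we stop. Otherwise $h_j$ has the mean-zero law on a pair $\{-a,b\}$ with $a,b>0$ and $a+b=1$.

Suppose inductively that, given that the excursion emits $d_{n-1}$, the state $h_{n-1}$ has the mean-zero law on a known pair $\{-a,b\}$ with $a+b\le1$. The points $-a$ and $b$ then have probabilities proportional to $b$ and $a$. The possible values of $x_n$ are
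$$x^-=y_n-\gamma a,\qquad x^+=y_n+\gamma b.$$
If both lie in $[-\ell,\ell]$, stop.

Otherwise assume, by symmetry, that $x^+>\ell$. Then $\nu>x^->\ell-\gamma\ge-\ell$. Put
$$b'=x^+-\ell\le\gamma b,\qquad a'=\nu-x^-\ge\gamma a,\qquad\theta=\frac{ab'}{ba'}\le1.$$
At $x^+$, emit $\ell$. At $x^-$, emit $\nu$ with probability $\theta$, and stop otherwise.

Given that a digit is emitted, $h_n$ equals $b'$ or $-a'$, with weights proportional to $a$ and $b\theta$. Its mean is zero, and $a'+b'=\gamma(a+b)-(\ell-\nu)$. So the successive diameters of the pairs are the numbers $\rho_i$. These are nonincreasing because $\gamma\le1+\ell-\nu$, which completes the induction. ∎

We call these excursions *ordinary*.

### B.2. Proof of Theorem 3.3

Necessity is Lemma B.1. For sufficiency, divide inputs, levels and states by $2\delta$. Concatenate ordinary excursions with $\gamma=\beta$, $\ell=1/(2\delta)$ and $\nu=\mu/(2\delta)$.

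Then $\|u\|_\infty\le2\delta$. Summing over the possible starting times of the excursion containing $n$ gives $\mathbb Eu_n=0$.

If $\beta<\beta^*$, then $\rho_i\le1-i(\beta^*-\beta)$, so an excursion emits at most $T=\lceil1/(\beta^*-\beta)\rceil$ digits. The excursion containing $n$ therefore starts after time $n-T$. The same summation gives $\mathbb E[u_n\mid q_1,\dots,q_{n-T}]=0$. ∎

### B.3. Steering the mean with three digits

We now take $\ell=1$, $\nu=0$ and $y=0$.

**Lemma B.3.** *Let $1<\gamma<2$ and $A>1$. There is an $\varepsilon_1>0$ with the following property. For every $x_1\in[-1,1]$ and every sequence $t$ with $\|t\|_\infty\le\varepsilon_1$, there are random digits $d_n\in\{0,\pm1\}$ such that $\|h\|_\infty\le A$ and $\mathbb Eh_n=t_n$ for all $n\ge2$. If $x_1=0$, we may also require $\mathbb Eh_1=t_1$.*

*Proof.* Let $L$ be the first index with $\gamma\rho_L<1$. Then $\rho_0,\dots,\rho_L\in[0,1]$, and ordinary excursions emit at most $L+1$ digits. In the pairing rule we now have $\theta=(\gamma b-1)/(\gamma b)<1/2$.

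**Step 1: excursions with a small nonzero profile.** We construct $\epsilon>0$ and $\kappa_0,\dots,\kappa_{L+1}\ge0$, with $\kappa:=\sum_i\kappa_i<1$, such that the following holds. For every starting value $|x|\le\gamma/2$ and every sign $s$, there is an excursion of at most $L+2$ digits, with states in $[-A,A]$, whose profile satisfies
$$|\bar h_i-s\epsilon\mathbf 1_{i=0}|\le\epsilon\kappa_i. \tag{5}$$
We call it a *kick* of sign $s$. Let $0<\epsilon_0\le1-\gamma/2$ be small, and put $\epsilon=\epsilon_0/3$.

Suppose first that $|x|\ge\epsilon_0$. The first pair $\{-a,b\}$ then has $a,b\ge\epsilon_0$. Give its points the probabilities $b-s\epsilon$ and $a+s\epsilon$, so that $\bar h_0=s\epsilon$. If the pairing rule calls for a second step, say with $x^+>1$, replace $\theta$ at that step by
$$\theta\,\frac{1+s\epsilon/a}{1-s\epsilon/b}\le1.$$
This restores the mean-zero law, and we continue as usual. Thus $\bar h_i=0$ for $i\ge1$.

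Suppose next that $|x|<\epsilon_0$. Let $\mathsf w_s$ be the word consisting of $-s$ followed by $L$ copies of $s$. It produces the states $\gamma^ix+s\rho_i$ for $0\le i\le L$. Proceed as follows:

- with probability $\epsilon$, emit $\mathsf w_s$;
- with probability $(\gamma-1)\epsilon$, emit $0$ followed by $\mathsf w_{-s}$;
- otherwise, run an ordinary excursion.

For small $\epsilon_0$ all states lie in $[-A,A]$, and stopping is allowed because $\gamma\rho_L<1$.

Put $\rho'_i=\rho_i$ for $0\le i\le L$ and $\rho'_i=0$ otherwise, and let $c_i=\rho'_i-(\gamma-1)\rho'_{i-1}$. Then
$$|\bar h_i-s\epsilon c_i|\le\epsilon\gamma^{i+1}\epsilon_0.$$
We have $c_0=1$, $c_i=\rho_{i-1}-1\le0$ for $1\le i\le L$, and $c_{L+1}\le0$. Also $\sum_ic_i=(2-\gamma)\sum_i\rho'_i\ge2-\gamma$. Hence $\sum_{i\ge1}|c_i|\le\gamma-1<1$. So (5) holds with $\kappa_i=|c_i|\mathbf 1_{i\ge1}+\gamma^{i+1}\epsilon_0$, and $\kappa<1$ for small $\epsilon_0$.

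**Step 2: scheduling the kicks.** Call a time $n$ *good* if a new excursion is due at $n$ and $|x_n|\le\gamma/2$.

Given that $d_{n-1}$ is emitted by an ordinary excursion, $n$ is good with probability at least $1/4$. Indeed, the point of the current pair nearer to zero has modulus at most $1/2$ and probability at least $1/2$. From that point the excursion stops with probability at least $1/2$. The case in which the state is surely zero is immediate.

Let $\mathcal I=\{2,3,\dots\}$, or $\mathcal I=\mathbb N$ if $x_1=0$. Let $w$ be finitely supported in $\mathcal I$, and put $\pi_0=1/(L+6)$. Use ordinary excursions, with one exception. At a good time $n$ with $w_n\ne0$, start a kick of sign $\operatorname{sign}w_n$ with probability $\pi_0/\mathrm P(n\text{ is good})$.

This is legitimate by induction on $n$. Time $n-1$ belongs to a kick with probability at most $(L+2)\pi_0$, so for $n\ge2$,
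$$\mathrm P(n\text{ is good})\ge\frac{1-(L+2)\pi_0}4=\pi_0.$$
If $x_1=0$, time $1$ is good.

A kick therefore starts at each point of the support of $w$ with probability exactly $\pi_0$. Ordinary excursions have zero profile, so (5) gives
$$\mathbb E\sum_nw_nh_n\ge\pi_0\epsilon\sum_{n:\,w_n\ne0}\Big(|w_n|-\sum_i\kappa_i|w_{n+i}|\Big)\ge\varepsilon_1\|w\|_1, \tag{6}$$
where $\varepsilon_1=\pi_0\epsilon(1-\kappa)$.

**Step 3: separation.** The digit sequences with $\|h\|_\infty\le A$ form a compact set. Hence the attainable means $(\mathbb Eh_n)_{n\in\mathcal I}$ form a compact convex subset of $\mathbb R^{\mathcal I}$ in the product topology. A point $t$ outside this set is strictly separated from it by a finitely supported $w$. By (6), this is impossible when $\|t\|_\infty\le\varepsilon_1$. ∎

### B.4. Steering the mean with one bit

Fix $\beta<\sqrt2$ and put $\gamma=\beta^2$. Choose $A$, and define $R$, by
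$$1<A<\frac1{\gamma-1},\qquad R=(1+\beta)A<\frac1{\beta-1}.$$
All constants below depend only on $\beta$ and $A$.

A *path from $\alpha$* is a sequence with $u_0=\alpha$, $u_n=\beta u_{n-1}-q_n$, $q_n=\pm1$ and $|u_n|\le R$. Let $P(\alpha)$ be the convex set of means $(\mathbb Eu_n)_{n\ge1}$ of random paths from $\alpha$.

**Lemma B.4.** *There are $n_0\in\mathbb N$ and $\varepsilon>0$ such that, for every $|\alpha|\le A$, some sequence $c(\alpha)$ supported in $\{1,\dots,n_0\}$ satisfies*
$$c(\alpha)+[-\varepsilon,\varepsilon]^{\mathbb N}\subset P(\alpha).$$

*Proof.* Given digits $d_n\in\{0,\pm1\}$ and initial values $|f_0|,|g_0|\le A$, define
$$g_n=\beta g_{n-1}-d_n,\qquad f_n=\beta f_{n-1}-\mathbf 1\{d_n=0\}\operatorname{sign}f_{n-1},$$
with $\operatorname{sign}0=1$. Exactly one of the two sequences uses a nonzero digit at each time. Thus each of $\pm f\pm g$ has digits in $\{\pm1\}$.

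Suppose $d$ is supported on the times of one parity, which we call *active*. Along active times, $g$ follows the ternary recursion in base $\gamma$. Since $\max(1,\gamma A-1)\le A$, induction gives $|f_n|\le A$ when $d_n=0$, and $|f_n|\le\beta A$ always. If $|g_n|\le A$ at active times, then $|g_n|\le\beta A$ at the others, and so
$$|f_n|+|g_n|\le R\qquad(n\ge1). \tag{7}$$

**Step 1: the late coordinates.** Take $g_0=\alpha$ and $f_0=0$, and let $s$ be an independent uniform sign. Then $g+sf$ starts at $\alpha$ and has the same mean as $g$.

Fix either parity. At an active time, the value to be quantized is $x=\beta g_{n-1}$, and initially $|x|\le\gamma A$. While $|x|>1$, emit $\operatorname{sign}x$. This keeps $|g_n|\le A$ and reduces $|x|$ by at least $\gamma(1-(\gamma-1)A)>0$ at the next active time. After boundedly many steps, Lemma B.3 applies.

Hence there is an $n_0$ with the following property. For every $\|t\|_\infty\le\varepsilon_1$, we can arrange $\mathbb Eg_n=t_n$ and $\mathbb Eg_{n+1}=\beta t_n$ at all active $n\ge n_0$. Averaging over the two parities gives an element of $P(\alpha)$ equal to $(t_n+\beta t_{n-1})/2$ for all $n>n_0$.

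Every bounded sequence $t'$ has this form, with $t_n=2\sum_{j\ge1}(-1)^{j-1}\beta^{-j}t'_{n+j}$. Put $\varepsilon_2=(\beta-1)\varepsilon_1/2$. For each $\|t'\|_\infty\le\varepsilon_2$ we obtain an element $U(t')\in P(\alpha)$ that agrees with $t'$ after time $n_0$.

**Step 2: the early coordinates.** Let $Z=\frac12(P(\alpha)-P(\alpha))$, a symmetric convex set, and write $\mathbf e_n$ for the unit sequences. Now take $f_0=\alpha$ and $g_0=0$. Whenever (7) holds, both $f\pm g$ are paths from $\alpha$, so $\mathbb Eg\in Z$.

Keep $d=0$ before time $n$. Then apply Lemma B.3 at times $n,n+2,\dots$, with starting value $0$ and target $\varepsilon_1\mathbf e_1$. This gives
$$\varepsilon_1(\mathbf e_n+\beta\mathbf e_{n+1})\in Z\qquad(n\ge1). \tag{8}$$

We need one more direction. If $|\alpha|\le A/\beta$, put $j=0$. Otherwise put $j=1$ and $d_1=0$, so that $|f_1|=\beta|\alpha|-1\le\beta A-1\le A/\beta$. In both cases $|f_j|\le A/\beta$ and $g_j=0$.

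Take $(d_{j+1},d_{j+2},d_{j+3})=(-1,1,0)$. At these three times, $g$ equals $1$, $\beta-1$, $\beta(\beta-1)$, while $|f|$ is at most $A$, $\beta A$, $A$. Since $\gamma(\beta-1)<1$, we may run ordinary ternary excursions at times $j+4,j+6,\dots$. Then (7) holds throughout, and
$$\mathbf e_{j+1}+(\beta-1)(\mathbf e_{j+2}+\beta\mathbf e_{j+3})\in Z. \tag{9}$$

By (8) and (9), $\mathbf e_{j+1}$ is a linear combination of two elements of $Z$. Using (8) again, each of $\mathbf e_1,\dots,\mathbf e_{n_0}$ is a finite linear combination of elements of $Z$. The coefficients depend on $\alpha$ only through $j\in\{0,1\}$. Hence there is an $\varepsilon_3>0$, independent of $\alpha$, with $n_0\varepsilon_3\mathbf e_n\in Z$ for all $n\le n_0$.

Choose $\bar u^{(n)}$ with $\bar u^{(n)}\pm n_0\varepsilon_3\mathbf e_n\in P(\alpha)$, and let $\bar u$ be the average of these $n_0$ sequences. Then $\bar u+t\in P(\alpha)$ for every $t$ supported in $\{1,\dots,n_0\}$ with $\|t\|_\infty\le\varepsilon_3$.

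**Step 3: combining the two.** Let $\vartheta_1=\varepsilon_2/(\varepsilon_2+R)$ and
$$\bar u'=\vartheta_1\bar u+(1-\vartheta_1)\,U\Big(-\frac{\vartheta_1}{1-\vartheta_1}\bar u\Big).$$
This sequence vanishes after $n_0$. It remains in $P(\alpha)$ when its first $n_0$ coordinates are each changed by at most $\vartheta_1\varepsilon_3$.

Choose $\vartheta_2\in(0,1)$ with $\vartheta_2(\varepsilon_2+R)/(1-\vartheta_2)\le\vartheta_1\varepsilon_3$, and put $\varepsilon=\vartheta_2\varepsilon_2$. For $\|t\|_\infty\le\varepsilon$,
$$(1-\vartheta_2)\bar u'+t=\vartheta_2U(t/\vartheta_2)+(1-\vartheta_2)\Big(\bar u'+\frac{t-\vartheta_2U(t/\vartheta_2)}{1-\vartheta_2}\Big).$$
The last fraction is supported in $\{1,\dots,n_0\}$ and has norm at most $\vartheta_1\varepsilon_3$. So the right side lies in $P(\alpha)$. Take $c(\alpha)=(1-\vartheta_2)\bar u'$. ∎

### B.5. Proof of Theorem 3.2

Statement 3 implies statement 2. By Lemma B.1, statement 2 implies $\beta^2+\mu\le2$, and hence statement 1.

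It remains to construct the quantizer for $\beta<\sqrt2$. We draw the bits in long blocks with random boundaries. A block has an uncontrolled mean only near its ends. A given time is rarely near an end, so small corrections on the other outcomes can cancel that mean.

**Blocks.** The greedy step $u\mapsto\beta u-\operatorname{sign}u$ preserves $[-1,1]$. When $1<|u|\le R$, it reduces $|u|$ by at least $1-(\beta-1)R>0$. Enlarge $n_0$ so that $n_0$ greedy steps take $[-R,R]$ into $[-1,1]$.

Fix an integer $J\ge\max(n_0,12n_0R/\varepsilon)$. Truncating the paths of Lemma B.4 and appending $n_0$ greedy steps gives the following fact.

> $(*)$ Let $l\in\{2J,2J+1\}$, $|\alpha|\le A$ and $t\in[-\varepsilon,\varepsilon]^l$. There is a random word of $l$ bits whose zero-input states $\tilde u_1,\dots,\tilde u_l$, started from $\alpha$, satisfy $|\tilde u_j|\le R$ and $|\tilde u_l|\le1$, with $\mathbb E\tilde u_j=c_j(\alpha)+t_j$ for $j\le l-n_0$.

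These conditions are semialgebraic in $\alpha$, $c$, $t$ and the word probabilities. So $c$ and the laws of the words can be chosen as Borel functions of their arguments, with $\|c\|_\infty\le R$. By symmetry and convexity, we may replace $c(\alpha)$ by $(c(\alpha)-c(-\alpha))/2$. We thus assume that $c$ is odd.

Put $\Gamma=\sum_{j=0}^{4J+1}\beta^j$, and choose $\mu>0$ with
$$\Gamma\mu\le\min\Big(A-1,\frac\varepsilon{6J}\Big).$$

**Boundaries.** Let $0\le\tau_1<\tau_2<\cdots$ be the stationary renewal process whose gaps are uniform on $\{2J,2J+1\}$. Then $\tau_1\le2J$, and each integer $j\ge0$ is a renewal time with probability $1/(2J+\frac12)$. Set $\tau_{-1}=\tau_0=0$. Block $i$ consists of the times $\tau_i<n\le\tau_{i+1}$, and block $0$ may be empty.

All bits of a block are drawn when it begins. Let $\mathcal F_j$ be generated by the lengths and bits of the blocks with $\tau_i<j$, so that it is trivial for $j\le0$. It determines $q_1,\dots,q_j$, and the lengths of later blocks are independent of it.

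By the renewal theorem, there is a $T\ge4J$ such that
$$\frac1{3J}\le\mathrm P(j\text{ is a renewal time}\mid\mathcal F_{n-T})\le\frac1J\qquad\text{whenever }j\ge\max(0,n-J). \tag{10}$$
For $n\le T$ this is stationarity. For $n>T$, the conditioning fixes a renewal time at most $n-T+2J$, after which the gaps are fresh. Write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_{n-T}]$.

**Planned states.** For $n$ in block $i$, decompose the true state as
$$u_n=\tilde u_n+\zeta_n,\qquad\zeta_n=\sum_{\tau_{i-1}<j\le n}\beta^{n-j}y_j,\qquad|\zeta_n|\le\Gamma\mu.$$
Within the block, $\tilde u$ follows the zero-input recursion from
$$\alpha_i=\beta^{\tau_i-\tau_{i-1}}u_{\tau_{i-1}}-\sum_{\tau_{i-1}<j\le\tau_i}\beta^{\tau_i-j}q_j.$$
Thus $\alpha_i$ is known as soon as block $i-1$ is drawn. It differs from the last planned state of that block by at most $\Gamma\mu$.

**The rule.** In block $0$, use the greedy path from $0$, multiplied by an independent uniform sign. Given the renewal times, these planned states and $\alpha_1$ are symmetric and lie in $[-1,1]$.

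Define the boundary term $\chi_n$ as follows:

- $\chi_n=c_{n-\tau_i}(\alpha_i)$ if $n$ is among the first $n_0$ times of a block $i\ge2$;
- $\chi_n=\tilde u_n$ if $n$ is among the last $n_0$ times of a block $i\ge1$;
- $\chi_n=0$ otherwise.

Let $I_n$ indicate that $n$ is among the first $J$ times of a block $i\ge1$. Let $I'_n$ indicate that $n$ is the first time of such a block. Put
$$t_n=-I_n\frac{\mathbb E_n\chi_n}{\mathbb E_nI_n}-I'_n\frac{\mathbb E_n\zeta_n}{\mathbb E_nI'_n}. \tag{11}$$
The denominators are positive by (10). Draw block $i\ge1$ from $(*)$, with starting point $\alpha_i$ and targets $(t_{\tau_i+j})_j$.

**The rule is well defined and causal.** We show by induction on $j$ that a block with $\tau_i=j$ can be drawn from the earlier draws and $y_1,\dots,y_{j+1}$.

The first term of (11) is needed only for $j<n\le j+J$. For these $n$, the variable $\chi_n$ is determined by the renewal times, by $y_1,\dots,y_j$, and by blocks whose left boundary is less than $n-2J+n_0\le j$. Those blocks are already defined on every outcome, using only $y_1,\dots,y_j$.

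The second term is needed only for $n=j+1$, and $\zeta_{j+1}$ depends only on the renewal times and $y_1,\dots,y_{j+1}$. In both terms $\mathcal F_{n-T}\subset\mathcal F_j$. So the required conditional expectations are available when the block begins.

We check the hypotheses of $(*)$ within the same induction. First, $|\alpha_i|\le1+\Gamma\mu\le A$. Next, $\chi_n=0$ for $n\le J$. For $n>J$, a nonzero $\chi_n$ requires a renewal time in $[n-n_0,n+n_0-1]$, so (10) gives
$$|\mathbb E_n\chi_n|\le\frac{2n_0R}J,\qquad\mathbb E_nI_n\ge\frac13.$$
Also $\mathbb E_nI'_n\ge1/(3J)$ for all $n$. Hence
$$|t_n|\le\frac{6n_0R}J+3J\Gamma\mu\le\varepsilon.$$

**Stability and strong unbiasedness.** We have $|u_n|\le R+\Gamma\mu$, so the quantizer is stable.

The block containing $n$ is drawn after all the blocks recorded in $\mathcal F_{n-T}$. Condition on its length and on the preceding blocks, and apply $(*)$. On the last $n_0$ times of a block, use instead that $\chi_n=\tilde u_n$ and $t_n=0$. This gives
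$$\mathbb E_n\tilde u_n=\mathbb E_n(\chi_n+t_n),$$
apart from the contributions of block $0$ and of $c(\alpha_1)$. These occur only for $n\le3J\le T$, where $\mathbb E_n=\mathbb E$. They vanish by symmetry, because $c$ is odd. Finally, (11) yields
$$\mathbb E_nu_n=\mathbb E_n\chi_n+\mathbb E_nt_n+\mathbb E_n\zeta_n=0.$$
Since $q_1,\dots,q_{n-T}$ are $\mathcal F_{n-T}$-measurable, the quantizer is strongly unbiased with lag $T$. ∎

## Appendix C. Proofs of Theorems 3.4 and 3.5

### C.1. Useful Lemmata

Call a real random variable $X$ *$a$-subgaussian* if $\mathbb Ee^{tX}\le e^{at^2/2}$ for all real $t$.

**Lemma C.1.** *For every fixed input and every $w\in\mathbb R^m$, the variable $\langle w,u\rangle$ is $\sigma^2\|w\|_2^2$-subgaussian.*

*Proof.* Let $w^{(j)}$ be the restriction of $w$ to the residue class $j$ modulo $T$. Along each class, the $u_n$ are martingale differences bounded by $C$. Hölder's inequality and the conditional Hoeffding lemma give
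$$\mathbb Ee^{\langle w,u\rangle}\le\prod_{j=1}^T\big(\mathbb Ee^{T\langle w^{(j)},u\rangle}\big)^{1/T}\le e^{TC^2\|w\|_2^2/2}.$$
For distributed noise shaping, multiply these bounds over the independent blocks. ∎

**Lemma C.2.** *Let $X$ be a random $m_1\times m_2$ matrix such that $w^\top Xw'$ is $a$-subgaussian for all unit vectors $w,w'$. With probability at least $1-e^{-N}$,*
$$\|X\|^2\le8a\big((m_1+m_2)\log9+N\big).$$

*Proof.* The two unit spheres have $\frac14$-nets of sizes at most $9^{m_1}$ and $9^{m_2}$. The norm $\|X\|$ is at most twice the maximum of $w^\top Xw'$ over these nets [18, Section 4.4]. A union bound finishes the proof. ∎

### C.2. Proof of Theorem 3.4

Write $z_i=z(x_i)$, so that $\hat z_i=z_i-\mu^{-1}Hu^{(i)}$. Given $\Omega,\xi$, the vectors $\hat z_i$ and $\hat z_j$ are independent, with means $z_i$ and $z_j$. The first claim now follows from (1).

For the second, write
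$$\tfrac2m\langle\hat z_i,\hat z_j\rangle-k(x_i,x_j)=\Big(\tfrac2m\langle z_i,z_j\rangle-k(x_i,x_j)\Big)-\tfrac2{m\mu}\langle H^\top z_i,u^{(j)}\rangle-\tfrac2{m\mu}\langle H^\top\hat z_j,u^{(i)}\rangle.$$
The first term is $4/m$-subgaussian by Hoeffding's lemma. Reveal $\Omega,\xi$, then the seed for $j$, and then the seed for $i$. Since $\|z_i\|_2^2$ and $\|\hat z_j\|_2^2$ are at most $m/\mu^2$, Lemma C.1 shows that each of the other terms is conditionally $4\sigma^2\|H\|^2/(m\mu^4)$-subgaussian. The three parameters add, and the Chernoff bound gives the result. ∎

### C.3. Proof of Theorem 3.5

We first bound $\|\widetilde VH\|$.

For $\Sigma\Delta$, the rows of $(I_p\otimes v)D^r$ are the rows $\lambda,2\lambda,\dots,p\lambda$ of $(I-S^{\tilde\lambda})^r$. This matrix therefore has norm at most $2^r$. Also $\|v\|_2^2\ge\tilde\lambda^{2r}/\lambda\ge\lambda^{2r-1}r^{-2r}$.

For distributed noise shaping, $(I_p\otimes v)H=I_p\otimes(0,\dots,0,\beta^{-\lambda})$ and $\|v\|_2\ge\beta^{-1}$.

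In both cases $\sigma^2\mu^{-2}\|\widetilde VH\|^2\le\psi/p$.

The matrix $E=\widehat Y-Y$ has independent rows $-\mu^{-1}\widetilde VHu^{(i)}$. By Lemma C.1, $w^\top Ew'$ is $(\psi/p)$-subgaussian for unit vectors $w,w'$.

Put $M=(\mathbf K+\eta I)^{-1/2}$. Then $\|M\|^2\le1/\eta$, and the hypothesis gives $\|Y^\top M\|^2\le2$. Apply Lemma C.2 to $E$ and to $EY^\top M$. With probability at least $1-2e^{-N}$,
$$\|E\|^2\le26\psi\Big(1+\frac Np\Big),\qquad\|EY^\top M\|\le10\sqrt{\frac{\psi N}p}.$$

Finally,
$$M(\widehat Y\widehat Y^\top+\eta I)M=M(YY^\top+\eta I)M+M(EY^\top+YE^\top)M+MEE^\top M.$$
The first term lies between $(1-\Delta)I$ and $(1+\Delta)I$. The second has norm at most $20\sqrt{\psi N/(p\eta)}$. The third is positive semidefinite, with norm at most $26\psi(1+N/p)/\eta$. Multiplying by $M^{-1}$ on both sides proves the theorem. ∎
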